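# Minimax rates for genetic variance and covariance estimation from the inputs of linkage disequilibrium score regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linkage disequilibrium score regression (LDSC) sees an association study only through squared marginal effects, or through their products across two studies. Its fixed-effect theory, due to Xue and Zhao, rests on an orthogonality condition. We determine what any estimator with these inputs can achieve when that condition is weakened or dropped. We assume Gaussian genotypes and errors, known trait variance, uniformly bounded fixed effects, and known, well-conditioned linkage disequilibrium blocks of bounded size. With $n$ subjects and $p$ variants, the minimax error for the per-variant genetic variance is of order
$$\min\Big\{1,\ \frac{\sqrt p}{n}+\frac{n}{p\log p}\log\Big(e+\frac{p\log p}{n}\Big)\Big\}.$$
Uniformly consistent estimation is therefore possible exactly when $\sqrt p\ll n\ll p\log p$, so a study can be too large as well as too small. When $n\asymp p$, the error is of order $\log\log p/\log p$, and the orthogonality level assumed by Xue and Zhao is sharp in order for root-$p$ estimation. For two independent studies of size at least $\sqrt p$, we also find the minimax rate for the genetic covariance. The ceiling $p\log p$ applies only to the smaller study within one ancestry, but to both studies across ancestries.

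## 1. Introduction

Genome-wide association studies (GWAS) are usually released as one marginal effect estimate per genetic variant. Linkage disequilibrium score regression (LDSC) turns these releases into estimates of genetic variance [3] and genetic covariance [4]. It regresses the squared estimates, or their products across two studies, on scores that measure linkage disequilibrium (LD).

These inputs do not change when the coding of a variant is reversed in all studies. We call them *unsigned*. Stratified LDSC [8], SumHer [13] and GWASH [12] also work with unsigned inputs. One attraction is that alleles need not be aligned between the GWAS and the reference panel.

Xue and Zhao [18] proved asymptotic normality of LDSC under fixed effects and extended the method across ancestries. Their Conditions 6 and 13 require the LD scores to be nearly orthogonal to the population residuals of the regression, which restricts the unknown effects. Other recent work also concerns particular procedures. Azriel, Davenport and Schwartzman [2] give consistency conditions for LDSC and GWASH under random effects. Gal, Sankararaman and Rosset [9] compute the bias of misspecified moment estimators, and Wang and Lin [16] study effects that depend on LD. Estimators that use signed statistics and the LD matrix need no orthogonality [7, 10, 15]. These results leave open whether orthogonality is needed because LDSC is a simple regression, or because of the data it uses.

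In this paper, we answer that question in the Gaussian model of [18], with bounded effects, known trait variance and known LD blocks of bounded size. Our first contribution is the minimax rate over all estimators with unsigned inputs, for every sample size (Theorem 1). The rate improves until $n\asymp p^{3/4}$, where it is $p^{-1/4}$, and then deteriorates. Sampling errors of neighboring variants have a known correlation, which reveals information about the missing relative signs. In a very large study, small changes in the effects can cancel this correlation.

Second, we consider $n\asymp p$, the regime of the univariate central limit theorem in [18]. We find the minimax rate at every level of approximate orthogonality (Theorem 2). LDSC with exact LD scores is rate-optimal until its permitted bias reaches $\log\log p/\log p$. Without orthogonality, root-$p$ estimation is impossible even when the genome repeats any one fixed LD block other than the identity (Theorem 3). Third, we find the within-ancestry and cross-ancestry rates for genetic covariance, for independent studies of size at least $\sqrt p$ (Theorem 4). To our knowledge, these are the first lower bounds that quantify the cost of unsigned inputs under fixed effects and known LD.

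Several of our tools are established. Moment-matching priors and polynomial estimators were developed for nonsmooth functionals by Lepski, Nemirovski and Spokoiny [11] and Cai and Low [5]. The rate $\log\log p/\log p$ also arises in [5], whereas our functional is quadratic. Replacing a Gaussian by its quadrature rule follows Wu and Verdú [17]. The term $\sqrt p/n$ is familiar from signal strength estimation [14]. Recovering correlations from absolute values of a centered Gaussian vector is studied in [1].

Section 2 sets out the model. Sections 3 and 4 treat one and two traits, and Section 5 discusses the scope of the results. Complete proofs are in the Supplementary Material that follows.

We write $\|\cdot\|$ for the Euclidean or operator norm and $\mathrm{TV}$ for total variation distance. The constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on quantities declared fixed. All bounds hold for sufficiently large $p$. To avoid rounding, $p$ is a multiple of 4 and of any block size used in a construction.

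## 2. Estimators based on the inputs of LDSC

### 2.1. Datasets and models

Two independent studies, of sizes $n_\alpha$ and $n_\beta$, follow
$$y_\alpha=X_\alpha\alpha+\epsilon_\alpha,\qquad y_\beta=X_\beta\beta+\epsilon_\beta .$$
The rows of $X_\alpha$ and $X_\beta$ are independent draws from $N(0,\Sigma_\alpha)$ and $N(0,\Sigma_\beta)$. Within each study, the errors are i.i.d. centered Gaussian and independent of the genotypes. The effects $\alpha,\beta\in\mathbb R^p$ are fixed.

**Condition 1.** An integer $q\ge2$ and numbers $1<\kappa<\tau$ are fixed.

(a) $\Sigma_\alpha$ and $\Sigma_\beta$ are known correlation matrices with eigenvalues in $[1/\kappa,\kappa]$. They are block diagonal for a common partition into $p_b$ blocks of size at most $q$.

(b) $\|\alpha\|_\infty\le1$ and $\|\beta\|_\infty\le1$.

(c) Each trait has known variance $\tau p$.

This scaling is that of Theorem 3 in [18], whose Conditions 4, 6 and 7 force $n_\alpha\asymp p\asymp\|\alpha\|^2$. For a trait rescaled to variance one, part (b) says that every effect is $O(p^{-1/2})$.

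### 2.2. Genetic parameters and summary data

The targets are $\sigma_\alpha^2=\|\alpha\|^2/p$ and $\sigma_{\alpha\beta}=\alpha^T\beta/p$. The marginal estimates are $\widehat a=X_\alpha^Ty_\alpha/n_\alpha$ and $\widehat b=X_\beta^Ty_\beta/n_\beta$. LDSC uses
$$\widehat w_a=(\widehat a_j^2)_{j\le p},\qquad \widehat w_b=(\widehat b_j^2)_{j\le p},\qquad \widehat w_{ab}=(\widehat a_j\widehat b_j)_{j\le p}.$$

For one study we drop the subscripts and put
$$a=\Sigma\alpha,\qquad \lambda=\frac n{\tau p},\qquad s=\frac{\|y\|}{\tau p},\qquad z=\frac{X^Ty}{\|y\|}=\frac{\lambda}{s}\,\widehat a .$$
Conditioning each row of $X$ on its response gives
$$s^2\sim\lambda\chi_n^2/n,\qquad z\mid y\sim N(sa,\Gamma),\qquad \Gamma=\Sigma-\frac{aa^T}{\tau p}.\tag{1}$$
The common factor $s$ and the rank-one term in $\Gamma$ carry the genome-wide dependence emphasized in [18]. Our theorems concern this exact model. For the second study we write $s'$ and $z'$.

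### 2.3. Unsigned estimators

An *unsigned estimator* of $\sigma_\alpha^2$ is any function, possibly randomized, of $(\widehat w_a,\|y\|,\Sigma)$. For $\sigma_{\alpha\beta}$, it may use $\widehat w_a,\widehat w_b,\widehat w_{ab}$, both response norms and both LD matrices. Independent reference panels can be simulated from the LD matrices, so our lower bounds allow panels of any size.

The minimax risk is the infimum, over unsigned estimators, of the largest expected absolute error over a parameter class. We denote the risk for $\sigma^2_\alpha$ under Condition 1 by $R(n,p)$. Our rates involve the nondecreasing function
$$\psi(n)=\min\{1,tL\},\qquad t=\frac n{p\log p},\qquad L=\log(e+1/t).\tag{2}$$
For comparison, (1) shows that the signed moment estimator $\{z^T\Sigma^{-2}z-\operatorname{tr}\Sigma^{-1}\}/(p\lambda)$ has error $O(\sqrt p/n+n^{-1/2})$.

## 3. Univariate estimation

We first show that bounded effects can conceal the correlation of the sampling errors. Let $\Sigma_\rho$ be the $2\times2$ correlation matrix with off-diagonal entry $\rho$. Put $\gamma=1/80$ and $\rho_0=1-1/\kappa$.

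**Lemma 1.** There is a constant $c_*\in(0,\rho_0/2]$, depending only on $\kappa$ and $\tau$, with the following property. If $0<\rho\le c_*\psi(n)$, some symmetric random variable $\zeta$ with $|\zeta|\le\gamma$ satisfies
$$\mathrm{TV}\Big(\sqrt\lambda\,\zeta\,(1,-1)^T+N(0,\Sigma_\rho),\ N\big(0,(1+\rho)I_2\big)\Big)\le p^{-2},$$
where the two summands are independent.

The next lemma recovers signed information from squares. It is uniform over LD blocks, including those with zero or very small entries.

**Lemma 2.** Let $\Sigma$ be a block of size $d\le q$ as in Condition 1(a). Let $r\in\{1,2\}$, $0<\eta\le1$, and let $K\ge1$ be an integer. There is a polynomial $\phi(z)$ in $z_1^2,\dots,z_d^2$ such that $F(\mu)=E_{N(\mu,\Sigma)}\phi$ satisfies $F(0)=0$ and the following hold.

(a) If $\|\mu\|^2\le K\eta$, then $\|\tfrac12\nabla F(\mu)-\Sigma^{-r}\mu\|\le C\eta\|\mu\|$.

(b) Under any Gaussian law with mean $\mu$, $\|\mu\|^2\le K$, and covariance of norm at most $\kappa$, the partial derivatives of $\phi$ of orders one to three have $L^2$ norm at most $A=C(2/\eta)^{C_0(K-1)}$.

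The constants $C$ and $C_0\ge1$ depend only on $q$ and $\kappa$.

**Theorem 1.** Under Condition 1, uniformly in $n\ge1$,
$$R(n,p)\asymp\min\{1,\ \sqrt p/n+\psi(n)\}.$$
In particular, $R(n,p)\to0$ if and only if $\sqrt p\ll n\ll p\log p$.

*Proof sketch.* For the lower bound, give each pair of variants the LD matrix $\Sigma_\rho$ and the marginal effects
$$a^{\pm}=\gamma(1,\pm1)^T+\zeta(1,-1)^T,\tag{3}$$
with independent copies of $\zeta$. By Lemma 1, the two choices of sign give nearly the same unsigned data. Their genetic variances differ by order $\rho$. For the upper bound, sum the polynomials of Lemma 2 over blocks, with $K$ of order $\log p/L$ and $\eta$ of order $\psi(n)$. Sections S2–S4 give the full proof. ∎

The table shows the main regimes. Here $c\in(0,1/4)$ is fixed.

| GWAS sample size | Order of $R(n,p)$ |
|---|---|
| $n\le\sqrt p$ | $1$ |
| $\sqrt p\le n\le p^{3/4}$ | $\sqrt p/n$ |
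| $p^{3/4}\le n\le p^{1-c}$ | $n/p$ |
| $n\asymp p$ | $\log\log p/\log p$ |
| $n\ge p\log p$ | $1$ |

The risk can increase with $n$ because the unsigned summary of a large study cannot be converted into that of a smaller one.

**Remark 1.** Large blocks lower the ceiling. For blocks of any common even size, possibly growing, the risk is at least a constant $c(\kappa,\tau)>0$ once $p_b$ is large and $n\ge p_b\log p_b$. This is proved in Section S2.

We next restore orthogonality by degrees. Let $\ell_j=\sum_i\Sigma_{ij}^2$ be the LD scores, $H$ the centering matrix, and $\varepsilon=E\widehat w_a-\sigma_\alpha^2\ell$. The LDSC estimator with exact scores is $\widetilde\sigma_\alpha^2=\ell^TH\widehat w_a/\ell^TH\ell$.

**Condition 2.** For a fixed $c_\ell\in(0,\rho_0^2/4]$ and a given $\delta\ge0$, we have $\min_j|(H\ell)_j|\ge c_\ell$ and $|\ell^TH\varepsilon|\le\delta p$.

The first requirement is the univariate part of Condition 2 in [18]. The orthogonality in their Condition 6 corresponds to $\delta=o(p^{-1/2})$.

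**Theorem 2.** Let $n\asymp p$. Under Conditions 1 and 2, uniformly in $\delta\ge0$, the minimax risk for $\sigma_\alpha^2$ is of order
$$p^{-1/2}+\min\Big\{\delta,\ \frac{\log\log p}{\log p}\Big\}.$$
The estimator $\widetilde\sigma_\alpha^2$ attains this order whenever $\delta\lesssim\log\log p/\log p$.

Thus the bound $o(p^{1/2})$ on $|\ell^TH\varepsilon|$ cannot be relaxed to any order larger than $p^{1/2}$ without losing the root-$p$ rate. This remains true with arbitrary weights, annotations, nonlinear fitting and knowledge of the whole LD matrix.

When $n\asymp p$, the correlation in (3) tends to zero with $p$. The next theorem shows that a loss persists when the LD is held fixed.

**Theorem 3.** Assume Condition 1, and restrict all LD blocks to equal one fixed matrix $\Sigma_0\ne I$. Let $R_0$ be the resulting minimax risk for $\sigma^2_\alpha$. With constants that may depend on $\Sigma_0$:

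(a) if $n\asymp p$, then $p^{-1/2+c/\log\log p}\le R_0\le p^{-1/2+C/\log\log p}$;

(b) if $n\ge Cp\log p$, then $R_0\ge c$.

## 4. Bivariate estimation

Let $R_{\rm cross}$ be the minimax risk for $\sigma_{\alpha\beta}$ under Condition 1. Let $R_{\rm within}$ be the risk when in addition $\Sigma_\alpha=\Sigma_\beta$. Write $n_\wedge$ and $n_\vee$ for the smaller and larger sample sizes, and put
$$r_0=\sqrt{p/(n_\alpha n_\beta)}+n_\wedge^{-1/2}.$$

**Condition 3.** $n_\wedge\ge\sqrt p$.

By Theorem 1, this condition holds whenever both genetic variances can be estimated consistently.

**Theorem 4.** Under Conditions 1 and 3,
$$R_{\rm within}\asymp r_0+\psi(n_\wedge),\qquad R_{\rm cross}\asymp r_0+\psi(n_\vee).$$

*Proof sketch.* With $b=\Sigma_\beta\beta$, we have $p\sigma_{\alpha\beta}=(\Sigma_\alpha^{-1}a)^T(\Sigma_\beta^{-1}b)$. The gradients of the polynomials in Lemma 2 estimate the two factors, and their inner product is unsigned. Within one ancestry we can instead write $p\sigma_{\alpha\beta}=a^T\Sigma^{-2}b$ and apply the entire correction to the smaller study. The lower bounds again use (3). Sections S2 and S4 give the full proof. ∎

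For example, take $n_\alpha=p\log p$ and $n_\beta=p^{2/3}$. The within-ancestry risk is of order $p^{-1/3}$, although the genetic variance of the first trait cannot be estimated consistently from its own unsigned data. The cross-ancestry risk is bounded away from zero.

## 5. Discussion

In this model, the need for orthogonality comes from the inputs of LDSC. When $n\asymp p$, a better estimator can replace a constant bias only by an error of order $\log\log p/\log p$ in the worst case. When $n\gtrsim p\log p$, even that gain disappears. Signed statistics with aligned LD avoid the difficulty.

The lower bounds extend to every larger model, including models with unknown LD or unbounded effects. The upper bounds use Gaussianity, bounded effects and exact LD, and their constants grow rapidly with $q$. Our estimators show that the lower bounds are sharp and are not intended as practical replacements for LDSC. We have not determined matching rates for growing blocks, estimated LD or overlapping samples.

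## Supplementary Material

### S1. A reduction for lower bounds

In the *sequence model*, $z\sim N(\sqrt\lambda\,a,\Sigma)$, and likewise independently for $z'$. The unsigned data are the $z_j^2$, together with $z_j'^2$ and $z_jz_j'$ when there are two studies.

**Lemma S1.** Fix the LD matrices, with $p_b$ blocks of equal size. Consider two priors under which the blocks of effects are independent and all effects are bounded by $1/20$. Suppose that each prior gives probability at least $0.95$ to the parameter class. Suppose also that the two laws of the unsigned data in the sequence model have $\mathrm{TV}\le1/4$.

Let $\Delta$ be the distance between the prior means of the target. If $\Delta\ge18p_b^{-1/2}$, or if the target is constant under each prior, then the minimax risk in the model of Section 2 is at least $\Delta/25$.

*Proof.* Put $h^2=\alpha^T\Sigma\alpha/(\tau p)\le1/400$. We have $E(s-\sqrt\lambda)^2\le E(s^2-\lambda)^2/\lambda=2/(\tau p)$. By (1), the Kullback–Leibler divergence of the law of $(s,z)$ from $\mathcal L(s)\otimes N(\sqrt\lambda a,\Sigma)$ is
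$$\tfrac12E(s-\sqrt\lambda)^2\,\alpha^T\Sigma\alpha+\tfrac12\{-h^2-\log(1-h^2)\}\le h^2+h^4/2.$$
Pinsker's inequality gives $\mathrm{TV}\le h\le1/20$. The law of $s$ does not depend on the effects. Allowing for two studies and two priors, the two mixtures of the actual unsigned data have $\mathrm{TV}\le1/4+4/20=0.45$.

Given an estimator, test by choosing the nearer prior mean. The two error probabilities sum to at least $0.55$. The target is an average of $p_b$ independent terms bounded by one. By Chebyshev's inequality, it lies within $\Delta/4$ of its mean with probability at least $0.95$. Hence, at some parameter in the class, the estimation error is at least $\Delta/4$ with probability at least $(0.55-0.2)/2$. ∎

### S2. Lower bounds in Theorems 1 and 4

**Proof of Lemma 1.** Let $K=\lceil4\log p/L\rceil$. Since $L\le2\log p$, we have $2\le K\le6\log p/L$. Thus $\lambda/K\ge\psi(n)/(6\tau)$.

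Let $\xi$ follow the $K$-point Gauss quadrature rule for $N(0,1)$. We use these classical facts: $\xi$ is symmetric, $|\xi|\le2\sqrt K$, its first $2K-1$ moments are Gaussian, and $E\xi^{2j}\le(2j-1)!!$ for all $j$. The last follows from the quadrature remainder formula, since the $2K$th derivative of $x^{2j}$ is nonnegative. Put $\zeta=\sqrt{\rho/\lambda}\,\xi$. Then $|\zeta|\le2\sqrt{6\tau c_*}\le\gamma$ for small $c_*$.

Let $\omega=2\rho/(1-\rho)$. Definition (2) gives $\psi(n)\le Ce^{-L/2}$, so $\omega\le\min(1/2,e^{-L/2})$ for small $c_*$. The density of $\sqrt\omega\,\xi+N(0,1)$ relative to $N(0,1)$ is $\sum_j\omega^{j/2}E\xi^j\,\mathrm{He}_j/j!$, where $\mathrm{He}_j$ are the Hermite polynomials. Its squared $L^2$ distance from the corresponding density with Gaussian $\xi$ is at most
$$\sum_{j\ge K}\omega^{2j}\frac{\{(2j-1)!!\}^2}{(2j)!}\le\frac{\omega^{2K}}{1-\omega^2}.$$
The total variation distance is therefore at most $\omega^K\le p^{-2}$.

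Along $(1,-1)^T/\sqrt2$, the vector in the lemma has coordinate $\sqrt{1-\rho}\,\{\sqrt\omega\,\xi+N(0,1)\}$. The orthogonal coordinate is independent and does not involve $\xi$. With Gaussian $\xi$, the covariance is $\Sigma_\rho+\rho(1,-1)^T(1,-1)=(1+\rho)I_2$. ∎

**Lower bound in Theorem 1.** First take $\Sigma=I$. Compare $\alpha=0$ with i.i.d. symmetric effects $\pm u$, where $u^2=c\min(1,\sqrt p/n)$. In the sequence model, even with signs, $1+\chi^2=\cosh(\lambda u^2)^p\le e^{c^2/2}$. Lemma S1 gives $R\gtrsim\min(1,\sqrt p/n)$.

Next take $\rho=c_*\psi(n)$ and the priors (3). The effects $\Sigma_\rho^{-1}a^\pm$ are bounded by $2\gamma/(1-\rho)\le1/20$. By Lemma 1, each block of $z$ is within $p^{-2}$ in total variation of
$$N\big(\sqrt\lambda\,\gamma(1,\pm1)^T,(1+\rho)I_2\big).$$
Reversing the second coordinate exchanges these two laws. Hence the unsigned data have $\mathrm{TV}\le1/p$.

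The prior means of $\sigma_\alpha^2$ are
$$\frac{\gamma^2}{(1\pm\rho)^2}+\frac{E\zeta^2}{(1-\rho)^2},$$
and they differ by at least $4\gamma^2\rho$. If $\rho\ge Cp^{-1/2}$, Lemma S1 gives $R\gtrsim\psi(n)$. Otherwise $n\le p$, and the first bound already gives $R\gtrsim p^{-1/2}\gtrsim\psi(n)$. ∎

**Proof of Remark 1.** Split a block of size $2m$ into halves with normalized indicator vectors $u_1,u_2$. Use the LD matrix $I+\rho(u_1u_2^T+u_2u_1^T)$. Give every variant in the $i$th half the marginal effect $a_i^\pm$ from (3).

In the sequence model, $(u_1^Tz,u_2^Tz)$ follows the preceding construction with $p$ replaced by $p/m=2p_b$. The remaining components are independent standard Gaussians, and the target is that of the reduced construction. With Gaussian $\xi$, reversing the second half exchanges the two laws. If $n\ge p_b\log p_b$, the reduced problem has $\psi\ge1/4$. Lemma S1 then applies with constants free of $m$. ∎

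**Lower bounds in Theorem 4.** Assume $n_\beta\le n_\alpha$, and first take both LD matrices equal to $I$. Fix $\alpha=\gamma\mathbf 1$ and compare $\beta=0$ with $\beta=\gamma n_\beta^{-1/2}\mathbf 1$. The means of $z'$ are at distance at most $\gamma$, so both risks are $\gtrsim n_\wedge^{-1/2}$.

Now let $\omega=\sqrt{p/(n_\alpha n_\beta)}\le1$. Draw the pairs $(\alpha_j,\beta_j)$ independently from $\{\pm\gamma\}^2$, with symmetric marginals and correlation either $0$ or $\omega$. The likelihood ratio for one variant is
$$1+\omega\tanh(\gamma\sqrt{\lambda_\alpha}\,z_j)\tanh(\gamma\sqrt{\lambda_\beta}\,z_j').$$
For $Z\sim N(\pm m,1)$, we have $E\tanh^2(mZ)\le\min\{1,m^2(1+m^2)\}\le2m^2$. So $\chi^2\le4\gamma^4/p$ per variant. Both risks are therefore $\gtrsim\omega$ if $\omega\ge Cp^{-1/2}$. Otherwise $n_\vee\gtrsim p$, and then $\omega\lesssim n_\wedge^{-1/2}$. This proves the lower bound $r_0$.

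Within one ancestry, take $\rho=c_*\psi(n_\wedge)$. Lemma 1 applies to both sample sizes. Use (3) in both studies, with the same sign and independent variables $\zeta$. The prior means of $\sigma_{\alpha\beta}$ are $\gamma^2/(1\pm\rho)^2$.

Across ancestries, take $\rho=c_*\psi(n_\vee)$ and use (3) in the first study. Let $\Sigma_\beta=I$, with $\beta=\gamma(1,\pm1)^T$ in each block. The prior means are $\gamma^2/(1\pm\rho)$.

In both cases, reversing the second variant of each block in both studies exchanges the Gaussian approximations. The unsigned data thus have $\mathrm{TV}\le2/p$. Lemma S1 gives a lower bound of order $\rho$ when $\rho\ge Cp^{-1/2}$. Otherwise $n_\wedge\le p$ and $\rho\lesssim r_0$. ∎

### S3. Proof of Lemma 2

Let $\theta$ be uniform on the unit sphere of $\mathbb R^d$. For a polynomial $f$, let $\|f\|_1$ be the sum of its absolute coefficients. This norm is submultiplicative.

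**Lemma S2.** In the setting of Lemma 2, some polynomial $g$ of degree less than $d$, with $\|g\|_1\le C$, satisfies
$$E_\theta\{g(\theta^T\Sigma\theta)\,\theta\theta^T\}=\Sigma^{-r}.\tag{4}$$

*Proof.* Let $G\sim N(0,I_d)$ and $M_i=E\{(G^T\Sigma G)^iGG^T\}$. Gaussian integration by parts gives $M_0=I$ and
$$M_i=E(G^T\Sigma G)^i\,I+2i\,\Sigma M_{i-1}.$$
So $M_i$ equals $2^ii!\,\Sigma^i$ plus a combination of lower powers with bounded coefficients. Inverting this triangular system and applying the Cayley–Hamilton theorem expresses $\Sigma^{-r}$ through $M_0,\dots,M_{d-1}$ with bounded coefficients. Finally, $M_i=E\|G\|^{2i+2}\,E_\theta\{(\theta^T\Sigma\theta)^i\theta\theta^T\}$. ∎

We next make $g$ nearly constant around finitely many points. We use the standard amplifying polynomial (see, for example, [6])
$$B_K(u)=\sum_{j=K}^{2K-1}\binom{2K-1}{j}u^j(1-u)^{2K-1-j}.$$
For complex $|u|\le1/2$ we have $|u|\le|1-u|\le3/2$, and the binomial coefficients sum to $4^{K-1}$. Hence
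$$B_K(u)+B_K(1-u)=1,\qquad |B_K(u)|\le|u|(6|u|)^{K-1}\quad\text{for }|u|\le1/2.\tag{5}$$

**Lemma S3.** Let $g$ be as above, and let $V\subset[0,\kappa]$ have at most $N=2^q$ points. For $0<\eta\le1$ and $K\ge1$, there is a real polynomial $f$ of degree at most $CK$, with $\|f\|_1\le(2/\eta)^{CK}$, that has the following property. For each $v\in V$, there is $x\in V$ with $|x-v|\le C\eta$ and
$$|f(w)-g(x)|\le C\eta e^{-K}\quad\text{for all complex }w\text{ with }|w-v|\le\eta.$$

*Proof.* Let $M\ge2$ be a constant chosen below. Among the intervals $(\eta M^j,\eta M^{j+1}]$, $0\le j<N^2$, take the first that contains no distance between points of $V$. Call it $(\eta',M\eta']$. Scanning $V$ from left to right, choose a maximal subset $W$ whose pairwise distances exceed $\eta'$. These distances then exceed $M\eta'$, and every point of $V$ is within $\eta'$ of $W$. It suffices to prove the bound on the discs $|w-x|\le2\eta'$ for $x\in W$.

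For $x\in W$, list the other points of $W$ as $x_1,x_2,\dots$ in nondecreasing order of $D_l=|x_l-x|$, breaking ties from left to right. Define
$$Q_x(w)=\prod_l\Big(\frac{w-x_l}{x-x_l}\Big)^{2^l}.$$
Below, $C_N\ge1$ depends only on $N$. If $|w-x|\le2\eta'$, each ratio is within $2/M$ of one, so $|Q_x(w)-1|\le C_N/M$.

If instead $|w-x_m|\le2\eta'$, the $l$th ratio has modulus at most $3D_m/D_1$ for $l<m$, at most $2\eta'/D_m$ for $l=m$, and at most $3$ for $l>m$. Since $\sum_{l<m}2^l=2^m-2$,
$$|Q_x(w)|\le C_N(\eta'/D_1)^{2^m-2}(\eta'/D_m)^2\le C_N\eta'/D_m\le C_N/M.\tag{6}$$

Fix $M=20C_N$. By (5), $|B_K(u)|\le|u|e^{1-K}$ when $|u|\le1/20$. Set
$$f(w)=g(w)+\sum_{x\in W}\{g(x)-g(w)\}B_K(Q_x(w)).$$
The degree and coefficient bounds follow because $Q_x$ has bounded degree and $\|Q_x\|_1\le(2/\eta)^C$. On the disc around $x$,
$$f(w)-g(x)=\{g(w)-g(x)\}B_K(1-Q_x(w))+\sum_{x'\ne x}\{g(x')-g(w)\}B_K(Q_{x'}(w)).$$
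The discs lie in a bounded region, on which $g$ is $C$-Lipschitz. The first term is thus at most $C\eta'e^{-K}$. By (6), each other term is at most $C|x'-x|\cdot(\eta'/|x'-x|)\,e^{-K}$. Since $\eta'\le C\eta$, the lemma follows. ∎

**Proof of Lemma 2.** Let $V_\theta$ be the set of values $\theta^TS\Sigma S\theta$, where $S$ ranges over diagonal sign matrices. If $K=1$, put $f_\theta=g$. Otherwise let $f_\theta$ be the polynomial constructed in Lemma S3 for $V_\theta$. The construction is measurable, and $f_{S\theta}=f_\theta$.

Writing $f_\theta(v)=\sum_if_{\theta,i}v^i$, define
$$u_\theta(x)=\sum_i\frac{f_{\theta,i}\,x^{2i+1}}{(2i+1)!!},\qquad \phi(z)=2E_\theta\int_0^{\theta^Tz}u_\theta(x)\,dx-c_\phi,$$
where $c_\phi$ makes $F(0)=0$. Substituting $S\theta$ for $\theta$ shows that $\phi(Sz)=\phi(z)$. Hence $\phi$ is a polynomial in the squares.

We have $\frac12\nabla F(\mu)=E_\theta\{\theta\,Eu_\theta(Y)\}$, where $Y\sim N(m,v)$, $m=\theta^T\mu$ and $v=\theta^T\Sigma\theta\in V_\theta$. The Gaussian moment formula gives
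$$\frac{EY^{2i+1}}{(2i+1)!!}=\sum_{j\le i}\binom ij\frac{m^{2j+1}v^{i-j}}{(2j+1)!!},$$
and so
$$Eu_\theta(Y)=\sum_{j\ge0}\frac{m^{2j+1}}{(2j+1)!!}\,\frac{f_\theta^{(j)}(v)}{j!}.\tag{7}$$

Suppose $m^2\le K\eta$. If $K=1$, (7) gives $|Eu_\theta(Y)-mg(v)|\le C|m|^3\le C\eta|m|$. If $K\ge2$, take $x$ from Lemma S3 and apply Cauchy's estimates to $f_\theta-g(x)$. Since $(2j+1)!!\ge j!$,
$$|Eu_\theta(Y)-mg(x)|\le C\eta e^{-K}|m|\,e^{m^2/\eta}\le C\eta|m|.$$
Also $|g(x)-g(v)|\le C\eta$. Averaging over $\theta$ and using (4) proves (a).

For (b), let $Y\sim N(m,v)$ with $m^2\le K$ and $v\le\kappa$. For $i\le CK$ and $j\le2i+1$,
$$\|Y^j\|_{L^2}\le(|m|+\sqrt{2\kappa j})^j\le(CK)^{i+1}.$$
Since $(CK)^i/i!\le e^{CK}$, the variables $u_\theta(Y)$, $u_\theta'(Y)$ and $u_\theta''(Y)$ have $L^2$ norm at most $e^{CK}\|f_\theta\|_1$. Minkowski's inequality over $\theta$ gives the bound $C$ if $K=1$, and $(2/\eta)^{CK}\le(2/\eta)^{2C(K-1)}$ if $K\ge2$. ∎

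### S4. Upper bounds in Theorems 1 and 4

**Tuning.** Put $C_1=2q\kappa^2$ and $c_0=1/(40C_0)$. For a sample size $n$, choose
$$K=\lceil c_0\log p/L\rceil,\qquad \eta=C_1tL/c_0 .$$
If $\eta>1$, then $\psi(n)\gtrsim1$ and the zero estimator suffices. So assume $\eta\le1$. Then $\eta\asymp\psi(n)$ and $K\eta\ge C_1\lambda$.

Since $2/\eta\le2/t\le e^{2L}$, Lemma 2 gives $A\le Cp^{1/20}$. If $K=1$, then $A\le C$. If $K\ge2$, then $L<c_0\log p$ and $t\ge p^{-1/40}$. Consequently,
$$A\le C,\qquad\text{or else}\qquad A\le Cp^{1/20},\quad n\ge p^{39/40},\quad\psi(n)\ge p^{-1/40}.\tag{8}$$

**Theorem 1.** A subscript $k$ now denotes a block. Take $\phi_k$ from Lemma 2 with $r=2$, and project
$$T=\frac1{p\lambda}\sum_{k\le p_b}\phi_k(z_k)$$
onto $[0,1]$. This estimator is unsigned. The event $s^2>2\lambda$ has probability at most $2/n$, so we may condition on $y$ with $s^2\le2\lambda$. Then $\mu_k=sa_k$ satisfies $\|\mu_k\|^2\le C_1\lambda\le K\eta$.

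Integrating Lemma 2(a) along a segment gives $|F_k(\mu_k)-s^2\|\alpha_k\|^2|\le C\eta\lambda$. By (1), $\|\Gamma_k-\Sigma_k\|\le C/p$. Along the segment of covariances from $\Sigma_k$ to $\Gamma_k$, the Gaussian expectation of a polynomial $P$ has derivative $\frac12\operatorname{tr}\{(\Gamma_k-\Sigma_k)E\nabla^2P\}$. By Lemma 2(b), changing the covariance therefore changes $E\phi_k$ and $E\nabla\phi_k$ by at most $CA/p$. Hence
$$|E(T\mid y)-(s^2/\lambda)\sigma_\alpha^2|\lesssim\eta+A/n .$$

The Gaussian Poincaré inequality accounts for the dependence between blocks:
$$\operatorname{Var}(T\mid y)\le\|\Gamma\|\,E(\|\nabla T\|^2\mid y)\lesssim A^2p/n^2 .$$
Since $E|s^2/\lambda-1|\le\sqrt{2/n}$, the risk is
$$O\big(\eta+A\sqrt p/n+n^{-1/2}\big).\tag{9}$$
By (8), $A\sqrt p/n\lesssim\sqrt p/n+\psi(n)$. Finally, $n^{-1/2}\le\sqrt p/n$ if $n\le p$, and $n^{-1/2}\lesssim\psi(n)$ otherwise. ∎

**Theorem 4.** Write $U=\frac12\nabla\phi$. Its $j$th coordinate is $z_j$ times a polynomial in the squares, so both statistics below are unsigned. We project them onto $[-1,1]$. As before, we condition on responses with $s^2\le2\lambda_\alpha$ and $s'^2\le2\lambda_\beta$.

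Across ancestries, tune to $n_\vee$, take $r=1$ in both studies, and set
$$T=\frac1{p\sqrt{\lambda_\alpha\lambda_\beta}}\sum_kU_{\alpha,k}(z_k)^TU_{\beta,k}(z_k').$$
Lemma 2(a) and the covariance comparison above give
$$\lambda_\alpha^{-1/2}E\{U_{\alpha,k}(z_k)\mid y_\alpha\}=\lambda_\alpha^{-1/2}s\,\alpha_k+O\big(\eta+A/\sqrt{pn_\alpha}\big),$$
and similarly for the second study. The studies are independent and $A\lesssim\sqrt p$. The conditional mean of $T$ is therefore
$$\frac{ss'}{\sqrt{\lambda_\alpha\lambda_\beta}}\,\sigma_{\alpha\beta}+O(\eta+n_\wedge^{-1/2}).\tag{10}$$
By the Poincaré inequality and independence, its conditional variance is $O\{A^4p/(n_\alpha n_\beta)\}$.

Within one ancestry, assume $n_\beta=n_\wedge$. Tune to $n_\wedge$, take $r=2$, and set
$$T=\frac1{p\sqrt{\lambda_\alpha\lambda_\beta}}\sum_kz_k^TU_k(z_k').$$
The conditional means of the two factors are $s\Sigma_k\alpha_k$ and $s'\Sigma_k^{-1}\beta_k+O(\eta\sqrt{\lambda_\beta}+A/p)$. So (10) holds again. The conditional variance is at most $CA^2(1+\lambda_\alpha)/(p\lambda_\alpha\lambda_\beta)\lesssim A^2r_0^2$.

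The factor multiplying $\sigma_{\alpha\beta}$ in (10) differs from one by $O(n_\wedge^{-1/2})$ in $L^1$. Both risks are thus $O(\eta+A^2r_0)$. This suffices in the first case of (8). In the second case, Condition 3 gives $r_0\lesssim p^{-1/5}$, so $A^2r_0\lesssim p^{-1/10}\lesssim\eta$. ∎

### S5. Proof of Theorem 2

**Upper bound.** Write $\widetilde\sigma_\alpha^2=(s^2/\lambda^2)\sum_jc_jz_j^2$, where $c_j=(H\ell)_j/\ell^TH\ell$. Then $\sum_jc_j=0$ and $|c_j|\le C/p$. The bias is $\ell^TH\varepsilon/\ell^TH\ell=O(\delta)$.

Since $\lambda\asymp1$, the Poincaré inequality bounds the conditional variance by $Cs^4(1+s^2)/p$. By (1), the conditional mean is $(s^2/\lambda^2)\{s^2-1/(\tau p)\}\sum_jc_ja_j^2$, which has variance $O(1/n)$. The error of LDSC is therefore $O(p^{-1/2}+\delta)$. Theorem 1 supplies the other upper bound.

**Lower bound.** Put half of the variants in blocks $\Sigma_{\rho_0}$, each with effects $(\sqrt{2v},0)^T$. Put the rest in blocks $\Sigma_\rho$ with $0\le\rho\le\rho_0/2$, and let $\overline{a^2}$ be the average of $a_j^2$ over this second half. Then $|(H\ell)_j|=(\rho_0^2-\rho^2)/2\ge c_\ell$. Since $E\widehat a_j^2=(1+1/n)a_j^2+\tau p/n$,
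$$\frac{\ell^TH\varepsilon}{p}=\frac{\rho_0^2-\rho^2}{4}\Big[\Big(1+\frac1n\Big)\big\{v(1+\rho_0^2)-\overline{a^2}\big\}-(\rho_0^2-\rho^2)\sigma_\alpha^2\Big].\tag{11}$$

First let $\rho=0$ and $v=\gamma^2$, and give the second half the constant effect $\sqrt{v'}$. Expression (11) is positive at $v'=0$ and negative at $v'=2v$. Choose $v'$ to make it zero. By homogeneity, both the resulting $\alpha$ and $(1+n^{-1/2})\alpha$ satisfy Condition 2 for every $\delta\ge0$. Their means in the sequence model are at Mahalanobis distance $\{\alpha^T\Sigma\alpha/(\tau p)\}^{1/2}\le1/20$. Lemma S1 gives a lower bound of order $n^{-1/2}\asymp p^{-1/2}$.

Next use the priors (3) on the second half, with $v=\gamma^2+E\zeta^2$. Under either prior, with probability at least $0.95$,
$$\overline{a^2}=v+O(p^{-1/2}),\qquad \sigma_\alpha^2=v+O(\rho+p^{-1/2}).$$
On this event, (11) is at most $C_2(\rho+p^{-1/2})$ in absolute value. Take $\rho=\min\{c_*\psi(n),\delta/(2C_2)\}$. As in Section S2, the unsigned laws have $\mathrm{TV}\le1/p$, and the prior means of the target differ by at least $2\gamma^2\rho$.

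If $\delta\ge Cp^{-1/2}$ with $C$ large, Condition 2 holds on the event above and Lemma S1 gives a lower bound of order $\rho$. For smaller $\delta$, the bound $p^{-1/2}$ suffices. ∎

### S6. Proof of Theorem 3

Let $d$ be the size of $\Sigma_0$. If $\Sigma_0^{-2}$ were diagonal, then $\Sigma_0$ would be diagonal and hence equal to $I$. So fix $i\ne j$ with $(\Sigma_0^{-2})_{ij}\ne0$.

**Part (b).** Put $\gamma'=1/(60\kappa)$, and let $e_i,e_j$ be coordinate vectors. In each block take $a=\gamma'(e_i\pm e_j)+\zeta$. Here $\zeta\sim N(0,(\kappa I-\Sigma_0)/\lambda)$, replaced by zero if $\|\zeta\|>\gamma'$. The effects are then bounded by $1/20$.

If $\lambda\ge C\log p$, the probability that any replacement occurs is at most $1/p$. Without replacement, each block of $z$ has law $N(\sqrt\lambda\gamma'(e_i\pm e_j),\kappa I)$, and the unsigned laws coincide. The prior means of the target differ by $4\gamma'^2|(\Sigma_0^{-2})_{ij}|/d$. Lemma S1 applies.

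**Part (a), upper bound.** Take $r=2$ and average the integrand in (4) over sign changes of $\theta$. The result is continuous on the sphere. By Carathéodory's theorem, (4) therefore also holds for some finitely supported, sign-invariant law of $\theta$.

Let $V$ be the finite set of values of $\theta^T\Sigma_0\theta$ under this law, and let $\Lambda_x$, $x\in V$, be its Lagrange polynomials. Repeat the proof of Lemma 2 with this law and
$$f=\sum_{x\in V}g(x)B_K(\Lambda_x).$$
Now $\|f\|_1\le C^K$, so $A=C^K$. For large $K$, (5) gives $|f(w)-g(v)|\le(C/K)^K$ whenever $v\in V$ and $|w-v|\le1/K$. By (7) and Cauchy's estimates,
$$|Eu_\theta(Y)-mg(v)|\le|m|(C/K)^Ke^{Km^2}.$$
Since $\lambda\asymp1$, only bounded $m$ occur in the argument leading to (9). That argument gives risk $O\{(C/K)^K+C^Kp^{-1/2}\}$. Taking $K=\lceil\log p/\log\log p\rceil$ makes the first term $p^{-1+o(1)}$ and proves the bound.

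**Part (a), lower bound.** For one block in the sequence model, let $x=\Sigma_0^{-1/2}z\sim N(m,I_d)$. Then $\|\alpha_k\|^2=m^T\Sigma_0^{-1}m/\lambda$. Fix $\varrho\in(0,1]$ such that $m\in[-\varrho,\varrho]^d$ implies $\|\alpha_k\|_\infty\le1/20$.

*Step 1: a perturbation that squares cannot detect.* The signed measure $\Omega(dz)=z_iz_j\,N(0,I/\kappa)(dz)$ vanishes on all sign-invariant sets. Its density $u$ relative to $N(0,\Sigma_0)$ is $O(\|z\|^2)$, and hence square integrable. For multi-indices $\nu$, put $c_\nu=\int\mathrm{He}_\nu(x)\,d\Omega$. Then
$$\mathcal G(w)=\sum_\nu\frac{c_\nu w^\nu}{\nu!}=\int e^{w^Tx-w^Tw/2}\,d\Omega=P(w)\,e^{-w^T(I-\Sigma_0^{-1}/\kappa)w/2}$$
for a quadratic polynomial $P$. The matrix in the exponent has norm at most $1-\kappa^{-2}$. Fix $D>1$ with $D(1-\kappa^{-2})<1$. By orthogonality of monomials under the complex Gaussian law,
$$\sum_\nu\frac{D^{|\nu|}c_\nu^2}{\nu!}=\pi^{-d}\int_{\mathbb C^d}|\mathcal G(\sqrt Dw)|^2e^{-\|w\|^2}dw<\infty.$$
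Thus $|c_\nu|\le C\sqrt{|\nu|!}$ and $\sum_{|\nu|>K}c_\nu^2/\nu!\le CD^{-K}$.

*Step 2: approximation by bounded effects.* Take the grid in $[-\varrho,\varrho]^d$ with spacing $\varrho/K$. Let $\Xi$ be the signed measure on it with
$$\int m^\nu d\Xi=c_\nu\mathbf 1\{|\nu|\le K\},\qquad \nu\in\{0,\dots,2K\}^d .$$
Its weights are obtained by applying these moments to the product Lagrange polynomials. Each one-dimensional Lagrange polynomial has coefficient norm at most $2^{2K}/\{(\varrho/K)^{2K}K!^2\}\le C^K$. So the total variation norm satisfies $\|\Xi\|\le C^K\sqrt{K!}$.

The function $v(x)=\int e^{m^Tx-\|m\|^2/2}d\Xi(m)$ equals $\sum_\nu(\int m^\nu d\Xi)\,\mathrm{He}_\nu(x)/\nu!$. Hence, under $m=0$,
$$\|v-u\|_{L^2}^2\le CD^{-K}+2\|\Xi\|^2\sum_{l>2K}\frac{d^l}{l!}\le CD^{-K}+\frac{C^K}{K!}\lesssim D^{-K}.\tag{12}$$

*Step 3: the priors.* Set $K=\lfloor\log p/(2\log\log p)\rfloor$ and $\omega=cD^{K/2}p^{-1/2}$. Draw $m$ independently across blocks from
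$$\Pi_\pm=\tfrac12\delta_0+\frac{|\Xi|}{2\|\Xi\|}\pm\omega\,\Xi,$$
where $\delta_0$ is the point mass at zero. These are probability measures for large $p$, because $\Xi$ has total mass zero and $\omega\|\Xi\|\le p^{-1/4+o(1)}$.

Relative to $m=0$, both densities of the unsigned block are at least $1/2$. Their difference is the conditional expectation of $2\omega v$ given the squares. The conditional expectation of $u$ is zero. By Jensen's inequality and (12), the $\chi^2$ divergence per block is at most $8\omega^2\|v-u\|_{L^2}^2\le Cc^2/p$. For small $c$, the product laws have $\mathrm{TV}\le1/4$.

Finally, matching second moments gives
$$\int m^T\Sigma_0^{-1}m\,d\Xi=\int z^T\Sigma_0^{-2}z\,d\Omega=2(\Sigma_0^{-2})_{ij}/\kappa^2\ne0.$$
The prior means of the target thus differ by order $\omega\gg p^{-1/2}$. Lemma S1 gives $R_0\gtrsim D^{K/2}p^{-1/2}$, as required. ∎
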